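# Sharp tradeoffs between memorization and robustness for fully-trained two-layer networks in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how robust a fully-trained two-layer network can be while memorizing noisy labels. Nonrobustness is measured by the Sobolev-seminorm $\mathfrak S(f)$, the root mean square of the input gradient. There are $n$ examples and $k$ neurons, the inputs have a density in a fixed dimension $d$, and the weights and biases are unrestricted. For $d\ge3$, we prove that (i) the least seminorm of a memorizing ReLU network is of order $k^{1/d}\sqrt{n/k}$ when $n\lesssim k\le n^d$, so bounded seminorm requires width $\Theta(n^{d/(d-2)})$; (ii) a random features model attains this optimum, and training the hidden layer improves the order only beyond width $n^d$; and (iii) every continuous activation function needs width $\Omega(n^{(d-1)/(d-2)})$, which one activation attains. The upper and lower bounds match up to constant factors. Finally, (iv) for $d=2$, every two-layer network needs $e^{\Omega(n)}$ neurons, whereas a three-layer network needs $O(n^2)$.

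## 1 Introduction

Let $\mathcal D_n=\{(x_i,y_i)\}_{i\le n}$ be an iid sample in $\mathbb R^d\times\mathbb R$ with noisy labels. For a continuous activation function $\sigma$, let $\mathcal F_{d,k}(\sigma)$ be the set of two-layer networks

$$f(x)=\sum_{j=1}^k v_j\,\sigma(w_j^\top x-b_j),\qquad w_j\in\mathbb R^d,\quad v_j,b_j\in\mathbb R. \tag{1}$$

How wide must such a network be to fit $\mathcal D_n$ with a small gradient? Bubeck, Li and Nagaraj (2021) conjectured that the Lipschitz constant is at least of order $\sqrt{n/k}$, which puts the threshold at $k\approx n$. Dohmatob (2021) argued that the average gradient is more informative than the largest one, and studied it in the random features (RF) and neural tangent (NTK) regimes. That paper leaves two problems open: fully-trained networks, and data that are not log-concave.

We solve both problems for data with a density in fixed dimension. The threshold turns out to be polynomially larger than $n$, and exponentially larger in the plane.

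**Notation.** The letters $c,C$ denote positive constants. They may depend on $d$, on the data distribution, and on the error level $\varepsilon$ and degree $r$ introduced below. They never depend on $n$, $k$ or the weights. The symbols $\lesssim$, $\asymp$, $O$, $\Omega$, $\Theta$ hide such constants. We write $\hat g(\xi)=\int g(x)e^{-i\xi^\top x}dx$. For a closed ball $B$, $f_B$ is the Lebesgue average of $f$ on $B$, and $tB$ is the concentric ball with $t$ times the radius.

### 1.1 Problem setup

Fix $d\ge2$ and a distribution $P$ for $(x,y)$ with $\mathbb E y^2<\infty$. The training error and the Bayes-optimal error are

$$\widehat\varepsilon_n(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad \varepsilon^\star=\mathbb E\,\mathrm{Var}(y\mid x).$$

**Condition 1 (Generic dataset).** We have $\varepsilon^\star>0$. The input $x$ lies almost surely in an open set $U\subseteq\mathbb R^d$, and has a density $p$ that is bounded above and away from zero on compact subsets of $U$.

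This condition is assumed throughout. It allows every log-concave density, every finite Gaussian mixture, and the uniform distribution on any bounded open set. The regression function is arbitrary. Our upper-bounds use one more condition.

**Condition 2.** The density $p$ is bounded and has bounded support.

**Definition 1 (Memorization).** Fix $\varepsilon\in(0,\varepsilon^\star)$. A function $f$ *memorizes* $\mathcal D_n$ if $\widehat\varepsilon_n(f)\le\varepsilon$.

### 1.2 Prior works

**Laws for the Lipschitz constant.** Bubeck and Sellke (2021) proved a law for general models with polynomially bounded weights and isoperimetric data. Wu et al. (2023) and Peter (2026) treat other distributions. Shmalo (2026) allows arbitrary weights in piecewise-linear two-layer networks, at the cost of a logarithm. None of these results lower-bounds the average gradient.

**Laws for the average gradient.** The following results are closest to ours.

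- *Linearized models.* Dohmatob (2021) and Bombari et al. (2023) study RF and NTK models in high dimension. In fixed dimension, Haas et al. (2023) and Yang (2025) relate overfitting by kernel methods to large derivatives.
- *Trained models.* Dohmatob and Bietti (2022) treat trained networks with a quadratic teacher and infinite data, where there is no memorization.
- *An obstruction.* Bubeck and Sellke (2021, Section 1.2) note that, in high dimension, one can interpolate with exponentially small average gradient. They ask which notions of smoothness trade off against size. The obstruction arises when each data point can be cut off from the rest by a hyperplane. Under Condition 1 this fails for most points as $n\to\infty$.

**Approximation by ridge functions.** It has long been known that one hidden layer localizes poorly (Chui et al., 1994). The scales $k^{1/(d-1)}$ and $k^{1/d}$ that appear below are familiar from $L^2$ approximation (Oskolkov, 1997; Petrushev, 1998; Maiorov, 1999). The Radon transform is a standard tool for ReLU networks (e.g. Ongie et al., 2020). We need a different kind of estimate, which controls the *point values* of every network by its average gradient.

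### 1.3 The measure of robustness: Sobolev-seminorm

**Definition 2 (after Dohmatob, 2021).** For a continuous function $f$, let

$$\mathfrak S(f)=\Big(\int_U\|\nabla f(x)\|^2p(x)\,dx\Big)^{1/2},$$

where $\nabla f$ is the weak gradient. If $f$ has no weak gradient on $U$, set $\mathfrak S(f)=\infty$.

A spike of height one and radius $1/R$ has $\mathfrak S^2\asymp R^{2-d}$. In the plane, a logarithmic profile reduces this cost to $1/\log R$. Unrestricted functions can therefore interpolate with arbitrarily small seminorm (Nadler et al., 2009), and any lower-bound must come from the architecture. We write the cost of a spike as $1/\kappa(R)$, where

$$\kappa(R)=R^{d-2}\quad(d\ge3),\qquad \kappa(R)=\log(eR)\quad(d=2).$$

### 1.4 Summary of main contributions

Each model class in Table 1 has a *resolution* $R$, and obeys the law

$$\underbrace{\inf\{\mathfrak S(f)^2: f\text{ memorizes }\mathcal D_n\}}_{\text{Nonrobustness}}\ \asymp\ \underbrace{n}_{\text{Sample size}}\cdot\underbrace{1/\kappa(R)}_{\text{Cost of one spike}}. \tag{2}$$

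The lower-bound holds at every width, with probability $1-e^{-cn}$. Under Condition 2, the upper-bound holds with probability $0.99$ as soon as $R^d\ge Cn$, or $R\ge Cn$ if $d=2$.

| Model class | Resolution $R$ | Width for $\mathfrak S\le1$, $d\ge3$ | Width for $\mathfrak S\le1$, $d=2$ |
|---|---|---|---|
| Best $k$ frozen features | $k^{1/d}$ | $\Theta(n^{d/(d-2)})$ | $e^{\Theta(n)}$ |
| Fully-trained, ReLU | $\max\{k^{1/d},(k/n)^{1/(d-1)}\}$ | $\Theta(n^{d/(d-2)})$ | $e^{\Theta(n)}$ |
| Fully-trained, best activation | $k^{1/(d-1)}$ | $\Theta(n^{(d-1)/(d-2)})$ | $e^{\Theta(n)}$ |

*Table 1: The three laws of robustness.*

- *More neurons than data points are necessary.* Robust ReLU memorization takes order $n^3$ neurons for $d=3$, and order $n^2$ for $d=4$.
- *The RF regime is optimal.* Up to width $n^d$, no method of training the hidden layer of a ReLU network gains more than a constant factor.
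- *Depth removes the tradeoff.* For $d\ge3$, three layers and $O(n)$ nonzero parameters give arbitrarily small seminorm. So (2) cannot follow from counting parameters.

## 2 Preliminaries

Let $B\subset U$ be a closed ball, and let $A\subseteq\frac14B$ be measurable. Let $\epsilon_i$ be independent uniform signs, and put $s_i=\epsilon_i1_A(x_i)$. For a class $\mathcal F$ of continuous functions, define

$$\mathrm{Rad}(\mathcal F;B,A)=\mathbb E\sup\Big\{\Big|\sum_{i=1}^ns_i\,(f(x_i)-f_B)\Big|\ :\ f\in\mathcal F,\ \int_B\|\nabla f\|^2dx\le1\Big\}.$$

**Lemma 1 (From complexity to robustness).** *Suppose that $\mathrm{Rad}(\mathcal F;B,A)\le C_B\sqrt{n\kappa}$ for all such $B$ and $A$. Then for $n\ge C$, with probability at least $1-e^{-cn}$, every $f\in\mathcal F$ which memorizes $\mathcal D_n$ satisfies $\mathfrak S(f)^2\ge cn/\kappa$. The constants depend only on $P$, $\varepsilon$ and the numbers $C_B$.*

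The proof is in Appendix A.

### 2.1 Warmup: frozen features

**Proposition 2 (Law of robustness for linear models).** *Let $\mathcal V$ be a $k$-dimensional space of continuous functions, chosen independently of the data. For $n\ge C$, with probability at least $1-e^{-cn}$, every $f\in\mathcal V$ which memorizes $\mathcal D_n$ satisfies $\mathfrak S(f)^2\ge cn/\kappa(k^{1/d})$.*

*Proof.* Consider the functions $f-f_B$ on $B$, with $f\in\mathcal V\cap H^1(B)$. Choose a basis $(e_j)$ of this space that is orthonormal for $\int_B\|\nabla f\|^2$ and orthogonal in $L^2(B)$, ordered by decreasing $L^2$ norm. The min-max principle and Weyl's law for the Neumann Laplacian give $\int_Be_j^2\le C_Bj^{-2/d}$. Hence

$$\mathrm{Rad}(\mathcal V;B,A)^2\le\mathbb E\sum_j\Big(\sum_is_ie_j(x_i)\Big)^2\le C_B\,n\sum_{j\le k}j^{-2/d}\le C_B\,n\,\kappa(k^{1/d}).$$

Apply Lemma 1. ∎

For trained networks, the space $\mathcal V$ depends on the data through order $k$ parameters. A union bound is useless when $k\gg n$, so we use the ridge structure instead.

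### 2.2 The Radon transform

For $\nu\in C_c^\infty(\mathbb R^d)$ and $(\omega,b)\in\mathbb S^{d-1}\times\mathbb R$, let $\mathcal R\nu(\omega,b)$ be the integral of $\nu$ over the hyperplane $\{\omega^\top x=b\}$. By Fubini's theorem,

$$\int g(\omega^\top x)\nu(x)\,dx=\int g(b)\,\mathcal R\nu(\omega,b)\,db,\qquad \hat\nu(\tau\omega)=\int e^{-i\tau b}\,\mathcal R\nu(\omega,b)\,db. \tag{3}$$

We use the classical description of the range of $\mathcal R$.

**Proposition 3 (Helgason–Ludwig; see Natterer, 1986, Theorem II.4.2).** *Let $H$ be smooth on $\mathbb S^{d-1}\times\mathbb R$, vanish for $|b|\ge a$, and satisfy $H(-\omega,-b)=H(\omega,b)$. Suppose that for each integer $N\ge0$, the function $\omega\mapsto\int H(\omega,b)b^Ndb$ is the restriction of a homogeneous polynomial of degree $N$. Then $H=\mathcal R\nu$ for a smooth $\nu$ supported in $\{\|x\|\le a\}$.*

## 3 Law of robustness for arbitrary activation functions

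Let $\mathcal G_k$ be the set of sums $\sum_{j\le k}g_j(\omega_j^\top x)$, with unit vectors $\omega_j$ and arbitrary continuous profiles $g_j$. This class contains $\mathcal F_{d,k}(\sigma)$ for every continuous $\sigma$. It also allows each neuron to learn its own activation function.

**Theorem 4 (Law of robustness for every activation).** *For $n\ge C$ and any $k\ge1$, the following holds with probability at least $1-e^{-cn}$: every $f\in\mathcal G_k$ which memorizes $\mathcal D_n$ satisfies*

$$\mathfrak S(f)^2\ge\frac{cn}{\kappa(R)},\qquad R=k^{1/(d-1)}.$$

The proof is in Appendix C. We split the random measure $\sum_is_i\delta_{x_i}$ into frequency bands. By (3), a network sees a band only through its Radon transform in $k$ directions. We may therefore multiply that transform by any function $Q(\omega)$ which equals one in those directions.

At frequency $M$, we find a polynomial $0\le Q\le1$ of degree $2M$ with this property and with mean $O(k/M^{d-1})$, however the directions cluster. Multiplying by $Q$ shrinks the band when $M>R$, and Proposition 3 keeps the modified band inside $U$. Its pairing with the network is exactly unchanged, which is why no bound on the weights is needed.

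## 4 Law of robustness for fully-trained ReLU networks

For $r\ge1$, let $\mathcal S_{k,r}$ be the set of functions

$$f(x)=q(x)+\sum_{j=1}^k\sum_{l=1}^ra_{jl}\,(\omega_j^\top x-b_j)_+^l, \tag{4}$$

where the $\omega_j$ are unit vectors and $q$ is a polynomial of degree at most $r$. ReLU and leaky ReLU networks of width $k$ lie in $\mathcal S_{k,1}$, even with a skip connection. If $\sigma$ is a continuous piecewise polynomial of degree $r$ with $m$ knots, then $\mathcal F_{d,k}(\sigma)\subseteq\mathcal S_{mk,r}$.

**Theorem 5 (Law of robustness for ReLU and splines).** *For $n\ge C$ and any $k\ge1$, the following holds with probability at least $1-e^{-cn}$: every $f\in\mathcal S_{k,r}$ which memorizes $\mathcal D_n$ satisfies*

$$\mathfrak S(f)^2\ge\frac{cn}{\kappa(R)},\qquad R=\max\{k^{1/d},(k/n)^{1/(d-1)}\}.$$

*In particular, if $d\ge3$ and $k\le n^d$, then $\mathfrak S(f)\ge c\,k^{1/d}\sqrt{n/k}$.*

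The proof is also in Appendix C. The multiplier now depends on the bias as well as the direction, which lowers its mean to $O(k/M^d)$.

### 4.1 Smooth activation functions

Theorem 4 covers smooth activations with arbitrary weights. With polynomially bounded weights, they nearly obey the stronger ReLU law.

**Corollary 6.** *Assume Condition 2 and $k\ge n$. Let $\sigma$ be smooth, with $|\sigma^{(l)}(t)|\le C_l(1+|t|)^{1-l}$ for all $l\ge1$. Fix $a>0$ and $\gamma\in(0,1]$. The first conclusion of Theorem 5 holds, with $k$ replaced by $k^{1+\gamma}$, for the networks (1) whose parameters are bounded by $k^a$. The constants now also depend on $\sigma,a,\gamma$.*

This covers tanh, sigmoid, erf, softplus, GELU and SiLU.

*Proof.* On the support of $p$, all pre-activations lie in an interval of length $O(k^a)$. Split it into $O(k^{\gamma/2}\log k)$ pieces, such that a piece containing $t$ has length at most $k^{-\gamma/2}(1+|t|)$. On each piece, interpolate $\sigma$ at $r+1$ equispaced nodes, including the endpoints.

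The resulting continuous spline approximates $\sigma$ and $\sigma'$ within $O(k^{a-r\gamma/2})$. For $r=r(a,\gamma)$ large, substituting it for $\sigma$ changes $f$ and $\nabla f$ by at most $k^{-2}$ on the support. Hence $\sqrt{\widehat\varepsilon_n}$ and $\mathfrak S$ change by at most $k^{-2}$.

The new network lies in $\mathcal S_{k',r}$ with $k'=\lfloor k^{1+\gamma}\rfloor$. Apply Theorem 5 at level $(\varepsilon+\varepsilon^\star)/2$. Its lower-bound on $\mathfrak S$ is at least $c/k$, which absorbs the error. ∎

## 5 Matching upper-bounds

One construction shows that all three laws are tight.

**Theorem 7 (Tightness).** *Assume Condition 2 and $n\ge C$. Let $R\ge n^{1/d}$ if $d\ge3$, and $R\ge n$ if $d=2$. There is a random list of at most $CR^d$ ReLU neurons, independent of the data, with at most $CR^{d-1}$ distinct directions, which has the following property. Some linear combination $f$ of at most $CR^{d-1}\min\{n,R\}$ of these neurons satisfies*

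$$\mathbb E\,\mathfrak S(f)^2\le\frac{Cn}{\kappa(R)},\qquad \mathbb E\,\widehat\varepsilon_n(f)+\mathbb E\|f\|_{L^2(p)}^2\le\begin{cases}Cn/R^d,&d\ge3,\\ C/\sqrt n,&d=2.\end{cases}$$

The proof is in Appendix D. The three counts in the theorem correspond to the three rows of Table 1. The list is a frozen feature space of dimension $O(R^d)$. Discarding unused neurons leaves a ReLU network of width $O(R^{d-1}\min\{n,R\})$. Merging neurons with the same direction gives an element of $\mathcal G_k$ with $k=O(R^{d-1})$. Apply the theorem with a small multiple of the resolution in Table 1. Markov's inequality then gives the upper-bound in (2).

The last row is attained by a single activation, using a device of Maiorov and Pinkus (1999). Suppose $\|x\|\le\rho$ almost surely, and enumerate the polynomials $q_1,q_2,\dots$ with rational coefficients. Choose a smooth $\sigma_\star$ with $\sigma_\star(t+3\rho l)=q_l(t)$ for $|t|\le\rho$. These polynomials are dense in $H^1(-\rho,\rho)$, which embeds in $C[-\rho,\rho]$. Each merged profile can thus be replaced by one $\sigma_\star$-neuron, with an arbitrarily small change in $\widehat\varepsilon_n$ and $\mathfrak S$.

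### 5.1 Consequences for width and depth

Let $k_\sigma(n)$ be the least $k$ such that, with probability at least $1/2$, some $f\in\mathcal F_{d,k}(\sigma)$ memorizes $\mathcal D_n$ with $\mathfrak S(f)\le1$.

**Corollary 8 (Width of robust memorizers).** *Assume Condition 2. If $d\ge3$, then*

$$k_{\rm ReLU}(n)\asymp n^{d/(d-2)},\qquad \min_\sigma k_\sigma(n)\asymp k_{\sigma_\star}(n)\asymp n^{(d-1)/(d-2)}.$$

*If $d=2$, all three quantities are $e^{\Theta(n)}$.*

*Proof.* By Theorems 4, 5 and 7, $\kappa(R)\ge cn$ is necessary and $\kappa(R)\ge Cn$ is sufficient. Solve for $k$. For ReLU with $d\ge3$, note that $R\asymp n^{1/(d-2)}$ gives $\min\{n,R\}\asymp R$. ∎

Far above this width, memorization costs almost nothing. Apply Theorem 7 to the residuals of any fixed ReLU network $g$. The sum $g+f$ memorizes the data, and has asymptotically the same test error and seminorm as $g$.

**Proposition 9 (Three layers).** *Assume Condition 2. If $d\ge3$, ReLU networks with two hidden layers and $O(n)$ neurons almost surely interpolate $\mathcal D_n$ with arbitrarily small $\mathfrak S$. If $d=2$, they interpolate with $\mathfrak S\le1$ using $O(n^2)$ neurons, with probability tending to one.*

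*Proof.* Let $T(t)=\min\{1,(2-|t|)_+\}$, and set

$$f(x)=\sum_{i=1}^n\frac{y_i}{J}\sum_{j=1}^JT\big(2^j\|x-x_i\|_1/\delta\big).$$

This network has $2dn+2Jn$ neurons. For small $\delta$ it interpolates, and the gradients of its terms have essentially disjoint supports. Hence $\mathfrak S(f)^2\le C\delta^{d-2}J^{-1}\sum_iy_i^2$. Take $J=1$ and $\delta\to0$ if $d\ge3$, and $J=\lceil Cn\rceil$ if $d=2$. ∎

## 6 Conclusion

In fixed dimension, the least Sobolev-seminorm of a memorizing two-layer network is set by the finest spike that its neurons can form cheaply. Bounded seminorm requires superlinear width for every activation function. For ReLU networks of width at most $n^d$, the fully-trained law coincides with the optimal law for frozen features.

**Limitations and future directions.**

1. *Growing dimension.* Our constants depend on $d$, as the obstruction in Section 1.2 shows they must. The results say nothing when $n$ is polynomial in $d$.
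2. *Smooth activations with unbounded weights.* For tanh, say, we prove only the exponent of Theorem 4 when the weights are unrestricted.
3. *Sharper constructions.* Theorem 7 gives small training error rather than exact interpolation, and its random neurons share directions. We do not treat fully iid features, or claim that gradient descent finds these networks.

## References

- S. Bombari, S. Kiyani, M. Mondelli (2023). Beyond the universal law of robustness: sharper laws for random features and neural tangent kernels. arXiv:2302.01629.
- S. Bubeck, Y. Li, D. Nagaraj (2021). A law of robustness for two-layers neural networks. arXiv:2009.14444.
- S. Bubeck, M. Sellke (2021). A universal law of robustness via isoperimetry. arXiv:2105.12806.
- C. Chui, X. Li, H. Mhaskar (1994). Neural networks for localized approximation. *Math. Comp.* 63.
- I. Daubechies (1992). *Ten Lectures on Wavelets.* SIAM.
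- E. Dohmatob (2021). Fundamental tradeoffs between memorization and robustness in random features and neural tangent regimes. arXiv:2106.02630.
- E. Dohmatob, A. Bietti (2022). On the (non-)robustness of two-layer neural networks in different learning regimes. arXiv:2203.11864.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces.* Springer.
- V. Maiorov (1999). On best approximation by ridge functions. *J. Approx. Theory* 99.
- V. Maiorov, A. Pinkus (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25.
- B. Nadler, N. Srebro, X. Zhou (2009). Statistical analysis of semi-supervised learning: the limit of infinite unlabelled data. *NeurIPS.*
- F. Natterer (1986). *The Mathematics of Computerized Tomography.* Wiley.
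- G. Ongie, R. Willett, D. Soudry, N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR.*
- K. Oskolkov (1997). Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas. *Proc. Steklov Inst. Math.* 219.
- T. J. Peter (2026). A law of robustness for log-concave covariates. arXiv:2611.03653.
- P. Petrushev (1998). Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30.
- Y. Shmalo (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
- J. Vybíral (2020). A variant of Schur's product theorem and its applications. *Adv. Math.* 368.
- Y. Wu, H. Huang, H. Zhang (2023). A law of robustness beyond isoperimetry. arXiv:2202.11592.
- Y. Yang (2025). Sobolev norm inconsistency of kernel interpolation. arXiv:2504.20617.

## Appendix A. Proof of Lemma 1

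The seminorm does not control the averages $f_B$, so we use a periodic loss.

Put $\eta=\varepsilon^\star-\varepsilon$. Let $\Lambda$ be the $4L$-periodic, 1-Lipschitz triangle wave with $\Lambda(t)=t$ on $[-L,L]$. Define

$$\ell_f(x,y)=(\Lambda(f(x))-\Lambda(y))^2\le\min\{(f(x)-y)^2,\,4L^2\}.$$

As $L\to\infty$, $\Lambda(y)\to y$ in $L^2$. The number $\sqrt{\varepsilon^\star}$ is the $L^2$ distance from $y$ to the functions of $x$. We can therefore fix $L$ so that $\mathbb E\ell_f\ge\varepsilon^\star-\eta/4$ for every $f$.

Choose a compact set $A\subset U$ of probability at least $1-\eta/(16L^2)$. Partition it into finitely many measurable sets $A_j\subseteq\frac14B_j$, with closed balls $B_j\subset U$. Then $\mathbb E[\ell_f1_A]\ge\varepsilon^\star-\eta/2$ for every $f$. For $S>0$, let

$$Z=\sup_{f\in\mathcal F,\ \mathfrak S(f)\le S}\Big(\mathbb E[\ell_f1_A]-\frac1n\sum_i\ell_f(x_i,y_i)1_A(x_i)\Big).$$

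If some $f\in\mathcal F$ with $\mathfrak S(f)\le S$ memorizes $\mathcal D_n$, then $Z\ge\eta/2$.

By periodicity, on $A_j$ we may replace $f$ by $f-f_{B_j}+a$ for some $a\in[0,4L]$. The loss is $4L$-Lipschitz in the prediction, and Condition 1 gives $\int_{B_j}\|\nabla f\|^2\le CS^2$. Symmetrization and contraction (Ledoux and Talagrand, 1991) yield

$$\mathbb EZ\le\frac{8L}n\sum_j\Big(CS\,\mathrm{Rad}(\mathcal F;B_j,A_j)+4L\sqrt n\Big)\le C\,\frac{S\sqrt\kappa+1}{\sqrt n}.$$

For $S=c\sqrt{n/\kappa}$ and $n\ge C$, this is at most $\eta/4$. Changing one example changes $Z$ by at most $4L^2/n$. McDiarmid's inequality gives $\mathbb P(Z\ge\eta/2)\le e^{-cn}$. ∎

## Appendix B. Three auxiliary lemmas

In this appendix and the next, $B$ is the unit ball.

### B.1 Polynomial multipliers

The first lemma is a Christoffel-function computation. Related ideas appear in lower bounds for quadrature (Oskolkov, 1997; Vybíral, 2020).

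**Lemma 10.** *Let $X$ be $\mathbb S^{d-1}$ or $\mathbb S^{d-1}\times\mathbb S^1$, with its uniform probability measure. Let $\mathcal P_M$ be the space of restrictions to $X$ of polynomials of degree at most $M$. Let $I\subseteq\mathcal P_M$ be a subspace of codimension at most $K$, with orthonormal basis $(e_j)$. Then*

$$Q=1-\frac1{\dim\mathcal P_M}\sum_je_j^2$$

*satisfies $0\le Q\le1$ and $\int Q\le CK/M^{\dim X}$. It is invariant under each isometry of $X$ that preserves $I$.*

*Proof.* The sum of squares of an orthonormal basis of a subspace does not depend on the basis. This gives the invariance. For $\mathcal P_M$ itself, the sum is invariant under a transitive group of rotations, so it is the constant $\dim\mathcal P_M$. Thus $(\dim\mathcal P_M)\,Q$ is the sum of squares of an orthonormal basis of the orthogonal complement of $I$ in $\mathcal P_M$. It is nonnegative and has integral at most $K$. Finally, $\dim\mathcal P_M\ge cM^{\dim X}$. ∎

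### B.2 Filters with many vanishing moments

We need compactly supported filters whose number of vanishing moments is comparable to their frequency. The construction is a radial version of the maximally flat filters of wavelet theory (Daubechies, 1992).

**Lemma 11.** *For each integer $M\ge1$, there is a smooth radial $\phi_M$ supported in $\frac14B$ such that, for all $a>0$,*

$$0\le\hat\phi_M\le1,\qquad 1-\hat\phi_M(\xi)\le(\|\xi\|/M)^{2M},\qquad \hat\phi_M(\xi)\le C_a(1+\|\xi\|/M)^{-a}.$$

*Proof.* Fix a smooth radial probability density $\varrho$ supported in $B$, with $\hat\varrho\ge0$. The self-convolution of a radial bump will do. Put $z=\hat\varrho(\xi/(8M))\in[0,1]$, and define

$$\hat\phi_M(\xi)=\mathbb P(\mathrm{Binomial}(2M,z)>M).$$

This is a polynomial in $z$ of degree at most $2M$, without constant term. So $\phi_M$ is a linear combination of convolution powers, of orders $1$ to $2M$, of a smooth radial function supported in $\frac1{8M}B$. This gives the support and smoothness.

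Markov's inequality gives $\hat\phi_M\le2z$, which implies the last bound. For the middle bound, use $1-\hat\phi_M\le\binom{2M}M(1-z)^M\le(4(1-z))^M$ and $1-z\le\|\xi\|^2/(128M^2)$. ∎

Set $\psi_M=\phi_{2M}-\phi_M$. Its Radon transform is an even function $\Psi(b)$, independent of $\omega$ and supported in $[-\frac14,\frac14]$. By (3) and Lemma 11, $|\hat\Psi(\tau)|\le|\tau/M|^{2M}$ for $|\tau|\le M$. Hence the moments of $\Psi$ of order less than $2M$ vanish.

For $0\le m\le2M$, let $G$ be the $m$-fold primitive of $\Psi$ from $-\infty$. Then $G$ is supported in $[-\frac14,\frac14]$ and has parity $(-1)^m$. Its moments of order less than $2M-m$ vanish, and

$$|\hat G(\tau)|=|\hat\Psi(\tau)|/|\tau|^m\le C_aM^{-m}(1+|\tau|/M)^{-a}. \tag{5}$$

### B.3 Multiplication preserves compact support

Let $u=\sum_is_i\delta_{x_i}$ be supported in $\frac14B$. Define

$$\nu_M=u*\psi_M,\qquad h(\omega,b)=\sum_is_i\,G(b-\omega^\top x_i). \tag{6}$$

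Then $\mathcal R\nu_M=\partial_b^mh$, and $h$ vanishes for $|b|\ge\frac12$.

**Lemma 12.** *Let $Q(\omega,b)$ be a polynomial of total degree at most $2M$, with $Q(-\omega,-b)=Q(\omega,b)$. There is a smooth $\tilde\nu$ supported in $\frac12B$ such that $\mathcal R\tilde\nu=\partial_b^m(Qh)$.*

*Proof.* The function $H=\partial_b^m(Qh)$ is smooth and even, and vanishes for $|b|\ge\frac12$. It remains to check the moment conditions of Proposition 3.

The $N$th moment of $H$ is zero if $N<m$. Otherwise it is a constant multiple of $\int Qh\,b^{N-m}db$. By the vanishing moments of $G$,

$$\int h\,b^jdb=\sum_is_i\int G(t)(t+\omega^\top x_i)^jdt$$

is a polynomial in $\omega$ of degree at most $j-2M+m$, and is zero if that number is negative. A monomial of $Q$ of degree $l$ in $b$ has degree at most $2M-l$ in $\omega$. Its contribution to the $N$th moment therefore has degree at most

$$(2M-l)+(l+N-m)-2M+m=N.$$

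Since $H$ is even, this moment has parity $(-1)^N$ in $\omega$. Multiplying its terms of that parity by powers of $\|\omega\|^2=1$ makes it homogeneous of degree $N$. ∎

## Appendix C. Proofs of Theorems 4 and 5

Let $\mathcal F$ be $\mathcal G_k$ or $\mathcal S_{k,r}$, with the corresponding $R\ge1$. Both classes are invariant under translations and dilations. By Lemma 1, it suffices to prove

$$\mathrm{Rad}(\mathcal F;B,A)\le C\sqrt{n\kappa(R)} \tag{7}$$

when $B$ is the unit ball and $p$ is bounded on $A\subseteq\frac14B$. We use the notation

$$\|\nu\|_{-1}^2=\int\frac{|\hat\nu(\xi)|^2}{1+\|\xi\|^2}\,d\xi,\qquad \alpha=2d,\qquad \beta=\frac{2d}{d-1},$$

so that $1/\alpha+1/\beta=1/2$. Put $M_0=\lceil R\rceil$ for $\mathcal G_k$, and $M_0=\lceil R\rceil+r$ for $\mathcal S_{k,r}$. Let $u=\sum_is_i\delta_{x_i}$, and let $\nu_M$ be as in (6).

**Lemma 13 (Shrinking one frequency band).** *For each integer $M\ge M_0$, there is a random variable $Y_M$, depending only on $(s_i,x_i)_{i\le n}$, such that*

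$$\mathbb EY_M\le C\sqrt{nM^{d-2}}\,(R/M)^{(d-1)/\beta}. \tag{8}$$

*Moreover, for every $f\in\mathcal F$ there is a smooth $\tilde\nu$ supported in $\frac12B$ with*

$$\int\tilde\nu=\int\nu_M=0,\qquad \int f\tilde\nu=\int f\nu_M,\qquad \|\tilde\nu\|_{-1}\le Y_M.$$

### C.1 Proof of Lemma 13 for arbitrary activations

Let $f=\sum_jg_j(\omega_j^\top x)$. Apply Lemma 10 on $\mathbb S^{d-1}$, with $I$ the polynomials that vanish at all the points $\pm\omega_j$. The resulting $Q$ is even, has degree at most $2M$, equals one at each $\omega_j$, and satisfies

$$\int Q^\beta\le\int Q\le C(R/M)^{d-1}.$$

Lemma 12 with $m=0$ gives $\tilde\nu$ with $\mathcal R\tilde\nu=Q\,\mathcal R\nu_M$. Both integral identities follow from (3), and so does the formula

$$\hat{\tilde\nu}(\xi)=Q(\xi/\|\xi\|)\,\hat u(\xi)\,\hat\psi_M(\xi).$$

The measure $d\lambda=|\hat\psi_M(\xi)|^2\|\xi\|^{-2}d\xi$ is rotation invariant. By Lemma 11, its mass is at most $CM^{d-2}$. Hölder's inequality gives

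$$\|\tilde\nu\|_{-1}\le\|Q\|_{L^\beta(\lambda)}\|\hat u\|_{L^\alpha(\lambda)}\le CM^{(d-2)/\beta}(R/M)^{(d-1)/\beta}\,\|\hat u\|_{L^\alpha(\lambda)}=:Y_M.$$

By Khintchine's inequality, $\mathbb E|\hat u(\xi)|^\alpha\le Cn^{\alpha/2}$ for every $\xi$. Therefore $\mathbb E\|\hat u\|_{L^\alpha(\lambda)}\le C\sqrt n\,M^{(d-2)/\alpha}$, which proves (8). ∎

### C.2 Proof of Lemma 13 for splines

Let $f$ be as in (4), and take $m=r+1$ in (6).

*The multiplier.* Parametrize $\mathbb S^1$ by an angle $\theta$. For each $j$ with $|b_j|\le\frac12$, write $b_j=\cos\theta_j$, and mark the four points $(\omega_j,\pm\theta_j)$ and $(-\omega_j,\pi\pm\theta_j)$. Let $I$ consist of the elements of $\mathcal P_M$ whose $\theta$-derivatives of orders $0,\dots,r-1$ vanish at all marked points. Its codimension is at most $4kr$.

The function $Q$ of Lemma 10 is invariant under $\theta\mapsto-\theta$. It is therefore a polynomial in $(\omega,b)$, with $b=\cos\theta$, of total degree at most $2M$. Invariance under $(\omega,\theta)\mapsto(-\omega,\theta+\pi)$ makes it even. For each marked $j$, the function $1-Q(\omega_j,\cdot)$ has a zero of order at least $r$ at $b_j$.

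All $L^q$ norms below are taken over $\mathbb S^{d-1}\times[-\frac12,\frac12]$. In the variable $\theta$, $Q$ is a trigonometric polynomial of degree at most $2M$. Also, $\partial_b=-(\sin\theta)^{-1}\partial_\theta$, and $|\sin\theta|\ge\sqrt3/2$ in this range. Bernstein's inequality in $L^\beta(\mathbb S^1)$ and the bound $Q^\beta\le Q$ give

$$\|\partial_b^lQ\|_\beta\le C_lM^l(k/M^d)^{1/\beta}\qquad(l\ge0). \tag{9}$$

*The pairing is unchanged.* Let $\tilde\nu$ be given by Lemma 12. Both $\mathcal R\tilde\nu$ and $\mathcal R\nu_M$ are $(r+1)$-st derivatives of compactly supported functions. By (3), $\tilde\nu$ and $\nu_M$ annihilate $(\omega^\top x)^l$ for all $\omega$ and $l\le r$. Hence they annihilate all polynomials of degree at most $r$.

For $1\le l\le r$, integration by parts gives

$$\int(\omega_j^\top x-b_j)_+^l\,(\tilde\nu-\nu_M)\,dx=(-1)^{l+1}\,l!\;\partial_b^{r-l}\big[(Q-1)h\big](\omega_j,b_j).$$

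The right side is zero. If $|b_j|\le\frac12$, this follows from the zero of $1-Q$. If $|b_j|>\frac12$, then $h(\omega_j,\cdot)$ vanishes near $b_j$. Both integral identities follow.

*The norm.* Put $J=r+d$. By (3) and polar coordinates,

$$\|\tilde\nu\|_{-1}^2\le C\int_{\mathbb S^{d-1}}\int_{\mathbb R}|\widehat{Qh}(\omega,\tau)|^2\,|\tau|^{2r+d-1}\,d\tau\,d\omega,$$

where the Fourier transform is in $b$. We have $|\tau|^{2r+d-1}\le M^{2r+d-1}(1+|\tau/M|^{2J})$. Plancherel's identity, followed by the Leibniz rule, Hölder's inequality and (9), gives

$$\begin{aligned}\|\tilde\nu\|_{-1}&\le CM^{r+(d-1)/2}\big(\|Qh\|_2+M^{-J}\|\partial_b^J(Qh)\|_2\big)\\ &\le CM^{(d-1)/2}\Big(\frac k{M^d}\Big)^{1/\beta}\sum_{j=0}^JM^{r-j}\|\partial_b^jh\|_\alpha=:Y_M.\end{aligned}$$

The variable $Y_M$ does not depend on $f$.

*The expectation.* For $j\le J$, (5) gives $\|G^{(j)}\|_\infty\le CM^{j-r}$ and $\int|G^{(j)}|^2\le CM^{2(j-r)-1}$. The law of $\omega^\top x$, restricted to the event $x\in A$, has a density bounded uniformly in $\omega$.

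So for fixed $(\omega,b)$, the quantity $M^{r-j}\partial_b^jh$ is a sum of $n$ independent centered variables. Each is bounded by $C$ and has variance at most $C/M$. Rosenthal's inequality bounds the $\alpha$th absolute moment of the sum by $C((n/M)^{\alpha/2}+n/M)$. Integrating over $(\omega,b)$ and using Jensen's inequality, we obtain

$$\begin{aligned}\mathbb EY_M&\le CM^{(d-1)/2}\Big(\frac k{M^d}\Big)^{1/\beta}\Big[\Big(\frac nM\Big)^{1/2}+\Big(\frac nM\Big)^{1/\alpha}\Big]\\ &=C\sqrt{nM^{d-2}}\,\Big[\Big(\frac k{M^d}\Big)^{1/\beta}+\Big(\frac k{nM^{d-1}}\Big)^{1/\beta}\Big].\end{aligned}$$

Since $k\le R^d$, $k/n\le R^{d-1}$ and $M\ge R$, this implies (8). ∎

### C.3 Summing the bands

Fix a smooth cutoff $\chi$ that equals one on $\frac12B$ and is supported in $\frac34B$. For $f\in\mathcal F$ with $\int_B\|\nabla f\|^2\le1$, put $F=\chi\,(f-f_B)$. The Poincaré inequality gives $\|F\|_{H^1(\mathbb R^d)}\le C$.

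Suppose first that the ridge profiles of $f$ are locally Lipschitz, which is always true for splines. Then $\hat F\in L^1$. Indeed, $F$ is a finite sum of terms $\chi(x)g(\omega^\top x)$ with $g$ Lipschitz and compactly supported. For such a term $\hat g\in L^1(\mathbb R)$, so its Fourier transform is $\hat\chi$ convolved with a finite measure.

As $\hat\phi_M\to1$ pointwise and boundedly, $F*\phi_M\to F$ pointwise. With $M$ running over $M_0,2M_0,4M_0,\dots$, we get

$$\sum_is_i(f(x_i)-f_B)=\int F\,(u*\phi_{M_0})+\sum_M\int F\,\nu_M.$$

Both $\nu_M$ and the function $\tilde\nu$ of Lemma 13 are supported where $\chi=1$. Thus $\int F\nu_M=\int F\tilde\nu$, and by duality between $H^1$ and $H^{-1}$,

$$\Big|\sum_is_i(f(x_i)-f_B)\Big|\le C\|F\|_{H^1}\Big(\|u*\phi_{M_0}\|_{-1}+\sum_MY_M\Big). \tag{10}$$

For merely continuous profiles, apply this argument to mollifications of $f-f_B$. They lie in $\mathcal G_k$ and have smooth profiles. After multiplication by $\chi$, they converge to $F$ uniformly and in $H^1$. So (10) holds for all $f$.

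It remains to take expectations. Since $\mathbb E|\hat u(\xi)|^2\le n$, Lemma 11 gives

$$\mathbb E\|u*\phi_{M_0}\|_{-1}^2\le n\int\frac{\hat\phi_{M_0}(\xi)^2}{1+\|\xi\|^2}\,d\xi\le Cn\,\kappa(R).$$

Also, $\frac{d-1}\beta=\frac{d-2}2+\frac1{2d}$, so (8) gives

$$\sum_M\mathbb EY_M\le C\sqrt{nR^{d-2}}\sum_M(R/M)^{1/(2d)}\le C\sqrt{n\kappa(R)}.$$

This proves (7), and with it Theorems 4 and 5. ∎

## Appendix D. Proof of Theorem 7

We place the biases on grids, as in Petrushev (1998), and sample the directions by Maurey's empirical method.

### D.1 The construction

Let $d\ge2$ and $R^d\ge n$. Put $\delta=1/R$ and $D=\lceil R^{d-1}\rceil$. With $T(t)=\min\{1,(2-|t|)_+\}$, define

$$\varphi(t)=\sum_{j=-d}^dc_j\,T(t-4j),\qquad c_j=(-1)^j\binom{2d}{d+j}\Big/\binom{2d}d.$$

The function $\varphi$ is compactly supported, piecewise linear with integer knots, and equal to one on $[-1,1]$.

Draw $D$ independent pairs $(\omega_l,z_l)$ uniformly from $\mathbb S^{d-1}\times[0,\delta)$. Let $t_{il}$ be the point of the grid $z_l+\delta\mathbb Z$ nearest to $\omega_l^\top x_i$. Set

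$$g_l(t)=\sum_{i=1}^ny_i\,\varphi\Big(\frac{t-t_{il}}\delta\Big),\qquad f(x)=\frac1D\sum_{l=1}^Dg_l(\omega_l^\top x).$$

Each $g_l$ is a linear combination of ReLUs placed at its knots. It has $O(n)$ knots. By Condition 2, they lie among the $O(R)$ grid points of a fixed bounded interval. This gives the three counts in the theorem.

### D.2 Mean and variance

Condition on the data, and let $\bar f$ be the expectation of $f$ over the pairs $(\omega_l,z_l)$. For $s\in\{0,1\}$, independence and Condition 2 give

$$\mathbb E\|\nabla^sf\|^2_{L^2(p)}\le C\int_{\mathbb R^d}\|\nabla^s\bar f\|^2dx+\frac CD\,\mathbb E\int_{\mathbb R}|g_1^{(s)}|^2dt. \tag{11}$$

Define

$$S(\xi)=\sum_{m=1}^ny_me^{-i\xi^\top x_m},\qquad w(\tau)=\frac{\sin(\tau/2)}{\tau/2}\sum_jc_je^{-4ij\tau}=\frac{\sin(\tau/2)}{\tau/2}\cdot\frac{(2\sin2\tau)^{2d}}{\binom{2d}d}.$$

Note that $|w(\tau)|\le C\min\{|\tau|^{2d},|\tau|^{-1}\}$ and $|\hat T(\tau)|\le C(1+|\tau|)^{-2}$.

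*The mean.* Given $\omega_l$, the rounding error $t_{il}-\omega_l^\top x_i$ is uniform on $[-\delta/2,\delta/2]$. Averaging over $z_l$, and then over $\omega_l$ in polar coordinates, shows that $\bar f$ has Fourier transform

$$C\,S(\xi)\,\delta\,(\hat Tw)(\delta\|\xi\|)\,\|\xi\|^{1-d}. \tag{12}$$

The first term of (11) is therefore at most

$$C\delta^{2d-2s}\int|S(\xi)|^2\,(\hat Tw)^2(\delta\|\xi\|)\,(\delta\|\xi\|)^{2s+2-2d}\,d\xi.$$

*The variance.* Almost surely, $g_1(t)=\sum_{b\in z_1+\delta\mathbb Z}a(b)\,T((t-b)/\delta)$, where

$$a(b)=\sum_{i,j}y_ic_j\,1\{|b-4j\delta-\omega_1^\top x_i|\le\delta/2\},\qquad \hat a(\tau)=\delta\,w(\delta\tau)\,S(\tau\omega_1).$$

The trapezoids have bounded overlap, so $\int|g_1^{(s)}|^2\le C\delta^{1-2s}\sum_ba(b)^2$. The average of $\delta\sum_ba(b)^2$ over $z_1$ is $\int a^2$. Now use Plancherel's identity, polar coordinates and $D\ge\delta^{1-d}$. The second term of (11) is at most

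$$C\delta^{2d-2s}\int|S(\xi)|^2\,w^2(\delta\|\xi\|)\,(\delta\|\xi\|)^{1-d}\,d\xi.$$

*Averaging over the data.* In both integrals, the factor multiplying $|S|^2$ is at most $C(1+\delta\|\xi\|)^{-d-1}$. With $f^\star(x)=\mathbb E[y\mid x]$, we have

$$\mathbb E|S(\xi)|^2\le n\,\mathbb Ey^2+n^2\,|\widehat{f^\star p}(\xi)|^2.$$

Since $p$ is bounded, $f^\star p\in L^2(\mathbb R^d)$. Using $n\le\delta^{-d}$, we find

$$\int\mathbb E|S(\xi)|^2(1+\delta\|\xi\|)^{-d-1}d\xi\le C(n\delta^{-d}+n^2)\le Cn\delta^{-d}. \tag{13}$$

Consequently,

$$\mathbb E\|f\|_{L^2(p)}^2\le Cn/R^d,\qquad \mathbb E\,\mathfrak S(f)^2\le Cn/R^{d-2}. \tag{14}$$

*Training error.* Since $\varphi=1$ on $[-1,1]$, the $i$th example contributes exactly $y_i$ to $f(x_i)$. So $f(x_i)-y_i$ is the value at $x_i$ of the network built from the other $n-1$ examples. That network is independent of $x_i$. The first bound in (14) therefore gives $\mathbb E\,\widehat\varepsilon_n(f)\le Cn/R^d$. This proves the theorem for $d\ge3$.

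### D.3 The plane

Let $d=2$ and $R\ge n$. Run the construction independently at each dyadic resolution $R_j=1/\delta_j\in[n^{3/4},R]$. There are $J\asymp\log R$ such resolutions. Let $f$ be the average of the $J$ networks.

The neuron and direction counts are geometric sums, dominated by the finest resolution. By convexity, the expected training error and expected squared $L^2(p)$ norm of $f$ are at most $C/\sqrt n$.

Given the data, the fluctuations of the $J$ networks around their means are independent and centered. By (14), they contribute at most $Cn/J$ to $\mathbb E\,\mathfrak S(f)^2$.

For the mean, put $V_j(\xi)=|\hat Tw|(\delta_j\|\xi\|)$. The bounds on $\hat T$ and $w$ give $\sum_jV_j\le C$ and $V_j\le C(1+\delta_j\|\xi\|)^{-3}$. By (12), the Cauchy–Schwarz inequality and (13), the mean contributes at most

$$\frac C{J^2}\int\mathbb E|S|^2\Big(\sum_j\delta_jV_j\Big)^2d\xi\le\frac C{J^2}\sum_j\delta_j^2\int\mathbb E|S|^2\,V_j\,d\xi\le\frac{Cn}J.$$

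Hence $\mathbb E\,\mathfrak S(f)^2\le Cn/\log R$. ∎
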